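# A cube-root law for trading Hessians against gradients in deterministic black-box conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Conic optimization problems are considered in which the cone is known only through a self-concordant barrier with parameter $\nu$, and a well-centered feasible point is given. One Hessian of the barrier, together with its factorization, is charged as much as $J$ gradients. We show that the optimal worst-case cost of reaching accuracy $\epsilon$ with a deterministic algorithm is that of $\sqrt\nu\,J^{-1/3}\log(1/\epsilon)$ Hessians, up to powers of $\log J$. This holds for $J$ from $2$ up to order $\nu^{3/2}/\log^3\nu$, with the dimension allowed to grow polynomially in $\nu$ and $\log(1/\epsilon)$. The upper bound is attained by a path-following algorithm that applies to every barrier. The lower bound rests on a new self-concordant chain function. At one end of the range, it follows that the classical bound $\mathcal O(\sqrt\nu\log(1/\epsilon))$ is optimal in this model. At the other end, $\mathcal O(\log(1/\epsilon))$ factorizations suffice for every cone, and $\nu^{3/2}\log(1/\epsilon)$ gradients are then necessary and sufficient, up to powers of $\log\nu$.

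## 1 Introduction

We study conic problems

$$\min_x\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\in\mathcal K,\tag{P}$$

where $\mathcal K\subset\mathbb R^n$ is a proper cone with a logarithmically homogeneous self-concordant barrier $F$ of parameter $\nu$. No symmetry or product structure of $\mathcal K$ is assumed.

Nesterov and Nemirovski [12] showed that $\mathcal O(\sqrt\nu\log(1/\epsilon))$ Newton steps solve (P) to accuracy $\epsilon$. Skajaa and Ye [14] obtained this bound for a homogeneous method that uses only the primal barrier; see [13] for a corrected analysis. Every Newton step requires a new Hessian and a new factorization, and the experiments in [14] measure cost by counting factorizations. To reduce the count, Skajaa and Ye insert $J$ quasi-Newton steps between factorizations. They present this as a heuristic.

Their proposal raises a basic question. If a factorization costs as much as $J$ gradient steps, how much can be saved by any use of such steps?

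For linear programming, savings have been known since Karmarkar's partial updating [8]. Old factorizations are used as preconditioners in [12], and more recent work reaches the cost of matrix multiplication [4,18]. These results use the coordinate structure of the orthant. Gondzio and Sobral [7] prove polynomial bounds for quasi-Newton interior-point methods for linear programs, which are weaker than the bounds for Newton's method.

Less is known for general cones. Vladu [16] works with gradients alone, under strong self-concordance and conditioning assumptions, and his bounds depend on the dimension. Xiong and Freund [17] show that a Hessian on the central path is a good rescaling for a first-order method that projects onto the cone. For functions with Lipschitz Hessians, the reuse of Hessians is analyzed in [6].

Lower bounds such as [1,15] apply to particular families of interior-point methods. The oracle bounds in [2] apply to all deterministic second-order methods, but they concern functions that are smooth in a fixed norm.

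In this paper we answer the question, up to logarithmic factors, for deterministic algorithms that access $\mathcal K$ only through $F$ and start from a well-centered feasible point. Let $N_H$ and $N_g$ be the numbers of Hessian and gradient evaluations.

1. For every barrier and every $1\le T\le\sqrt\nu$, accuracy $\epsilon$ can be reached with
$$N_H=\mathcal O\big(\sqrt\nu\,T^{-1}\log(1/\epsilon)\big),\qquad N_g=\mathcal O\big(\sqrt\nu\,T^{2}\log^2(2T)\log(1/\epsilon)\big).$$
2. Let $J\ge2$, with $J^{1/3}\log J$ at most a small constant times $\sqrt\nu$, and let $\epsilon\le10^{-3}$. Then every deterministic algorithm has, on some problem of polynomial dimension,
$$N_H+\frac{N_g}{J}=\Omega\left(\frac{\sqrt\nu\,\log(1/\epsilon)}{J^{1/3}\log J}\right).$$

The best possible saving is therefore the cube root of the cost ratio. The lower bound does not require the iterates to stay near the central path, and it allows Hessian–vector products at the price of gradients. It is a statement about the class of all barriers. Methods that exploit a particular cone may do better.

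Section 2 defines the model. The algorithm is presented in Sect. 3 and the lower bound in Sect. 4. Section 5 combines them, and Sect. 6 concludes. The constructions and statements are in the main text, and the technical proofs are in the appendices.

## 2 The oracle model

Let $Q=\{x\in\operatorname{int}\mathcal K: Ax=b\}$. We assume that $Q\neq\emptyset$ and that the optimal set of (P) is nonempty and bounded. The optimal value is $c^*$. For $t>0$, the function

$$f_t(x)=F(x)+t\,c^Tx,\qquad x\in Q,$$

has a unique minimizer $x(t)$, and these minimizers form the central path. Derivatives of $f_t$ are taken within the affine space $Ax=b$. We write $\|\cdot\|_x$ for the norm defined by $\nabla^2f_t(x)$ and $\|\cdot\|_x^*$ for its dual. Neither depends on $t$.

An algorithm is given $A,b,c,\nu,\epsilon$ and a pair $x^0\in Q$, $t_0>0$ with

$$\|\nabla f_{t_0}(x^0)\|^*_{x^0}\le 1/6.\tag{1}$$

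The duality gap at $x(t_0)$ is $\nu/t_0$. The algorithm must return an *$\epsilon$-solution*, meaning a point $x\in Q$ with

$$c^Tx-c^*\le\epsilon\,\nu/t_0 .$$

Information about $\mathcal K$ is obtained through two kinds of calls.

- A *gradient call* at $(x,v)$ reports whether $x\in\operatorname{int}\mathcal K$. If so, it returns $F(x)$, $\nabla F(x)$ and $\nabla^2F(x)v$.
- A *Hessian call* at $x$ does the same but returns the whole matrix $\nabla^2F(x)$.

Arithmetic is exact, and the lower bound places no limit on other computation or on memory. Our algorithm never uses the product $\nabla^2F(x)v$. It factorizes the Newton system once for each Hessian call and otherwise needs only back-substitutions and vector operations.

## 3 An algorithm with few factorizations

### 3.1 Notation

Fix $1\le T\le\sqrt\nu$ and put

$$\theta=\frac{T}{2\sqrt\nu}\le\frac12,\qquad \Delta=4\nu\theta^2=T^2,\qquad e_t(x)=f_t(x)-f_t(x(t)).$$

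Each iteration multiplies $t$ by $1+\theta$. This is the progress made by about $T$ short steps.

**Lemma 1** *If $|t'-t|\le\theta t$, then $e_{t'}+\Delta\le2(e_t+\Delta)$ on $Q$. If $e_t(x)\le\Delta$, then $c^Tx-c^*\le4\nu/t$.*

*Proof* See Appendix 2.

### 3.2 A wide neighborhood

The iterates need not be close to the central path. We only require that the Hessian at an iterate gives a rough description of the level sets of $f_t$. Define

$$\mathcal W(t)=\big\{x\in Q:\ e_t(x)\le\Delta,\quad \|y-x\|_x\le3\,(e_t(y)+\Delta)\ \text{ for all }y\in Q\big\}.$$

Membership can be certified by the usual proximity test, evaluated in the norm of the *previous* iterate.

**Lemma 2** *Condition (1) implies $x^0\in\mathcal W(t_0)$. If $z\in\mathcal W(t)$, $t'=(1+\theta)t$, and $x\in Q$ satisfies*

$$\|\nabla f_{t'}(x)\|_z^*\le1/30,\tag{2}$$

*then $x\in\mathcal W(t')$.*

*Proof* See Appendix 2.

### 3.3 Correction phase

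To reach (2), we apply Nesterov's accelerated method to $f=f_{t'}$ plus a small quadratic term, as in [10]. The difficulty is that $f$ is not uniformly smooth and that the accelerated iterates may leave $Q$. Let

$$d(y)=f(z)-f(y)-\nabla f(y)^T(z-y),$$

with $d(y)=\infty$ outside $Q$. Whenever $d$ is too large at an iterate, we take the gradient at a point closer to $z$ on the same ray.

---

**Algorithm 1** Correction with one factorization

**Require:** $f$, a point $z$, a number $B\ge3$, and a factorization of $H=\nabla^2f(z)$.

Set $\Lambda=1152B^2$, $\gamma=1/(7200B)$, $\alpha=\sqrt{\gamma/(\Lambda+\gamma)}$, $\varrho=1/(120\Lambda)$, $\delta=\alpha\gamma\varrho^2/4$ and $x=v=z$.

**Repeat** $\lceil\alpha^{-1}\log(4B/(\gamma\varrho^2))\rceil$ times:

1. $w:=(x+\alpha v)/(1+\alpha)$.
2. If $d(w)\le B$, set $y:=w$. Otherwise find $s\in(0,1)$ by bisection so that $y:=z+s(w-z)$ satisfies $B-\delta s\le d(y)\le B$.
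3. $g:=H^{-1}\nabla f(y)+\gamma(w-z)$.
4. $x:=w-g/(\Lambda+\gamma)$ and $v:=(1-\alpha)v+\alpha w-(\alpha/\gamma)g$.

**Return** $x$.

---

**Lemma 3** *Let $f$ be self-concordant with positive definite Hessian, and let $f(z)-\min f\le B$. Then Algorithm 1 returns a point $x$ in the domain of $f$ with $\|\nabla f(x)\|^*_z\le1/30$. It uses $\mathcal O(B^{3/2}\log B)$ back-substitutions and $\mathcal O(B^{3/2}\log^2B)$ gradient calls.*

*Proof* See Appendix 3.

### 3.4 Complexity of the algorithm

---

**Algorithm 2** Path following with few factorizations

**Require:** $T$, $\epsilon$, and $(x^0,t_0)$ satisfying (1). Set $z=x^0$ and $t=t_0$.

**While** $t<4t_0/\epsilon$:

1. Evaluate the Hessian at $z$ and factorize.
2. $t:=(1+\theta)t$.
3. Replace $z$ by the output of Algorithm 1 for $f_t$, $z$ and $B=3\Delta$.

**Return** $z$.

---

**Theorem 1** *Let $1\le T\le\sqrt\nu$ and $0<\epsilon\le1/2$. Algorithm 2 returns an $\epsilon$-solution after $\mathcal O(\sqrt\nu\,T^{-1}\log(1/\epsilon))$ iterations. Each iteration uses one Hessian call, one factorization, $\mathcal O(T^3\log(2T))$ back-substitutions and $\mathcal O(T^3\log^2(2T))$ gradient calls.*

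*Proof* Suppose $z\in\mathcal W(t)$. Lemma 1 gives $e_{(1+\theta)t}(z)\le3\Delta$, so Lemma 3 applies and yields (2). By Lemma 2 and induction, every iterate lies in the corresponding set $\mathcal W(t)$. The loop stops after $\lceil\log(4/\epsilon)/\log(1+\theta)\rceil$ iterations. Lemma 1 then gives $c^Tz-c^*\le4\nu/t\le\epsilon\nu/t_0$. ∎

## 4 A matching lower bound

**Theorem 2** *There is an absolute constant $c_*>0$ with the following property. Let $J\ge2$ be an integer with $J^{1/3}\log J\le c_*\sqrt\nu$, and let $0<\epsilon\le10^{-3}$. For every deterministic algorithm that finds $\epsilon$-solutions in the model of Sect. 2, there is a problem (P) with barrier parameter $\nu$ on which*

$$N_H+\frac{N_g}{J}\ \ge\ c_*\,\frac{\sqrt\nu\,\log(1/\epsilon)}{J^{1/3}\log J}.$$

*The problem has one equality constraint and dimension $n=\mathcal O(\nu J^{1/3}\log^2(1/\epsilon))$. Its starting point lies on the central path.*

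The hard problem is a sequence of *gates*. Opening a gate takes either one Hessian call or more than $J$ gradient calls. No call gives information about a gate until all earlier gates are open.

Symbols introduced in this section are unrelated to those of Sect. 3. All constants, including those implied by $\mathcal O(\cdot)$, are absolute. We write $D^kf$ for the $k$th derivative of $f$ along a direction $\delta$. A convex $C^3$ function on an open convex set is called *$\kappa$-concordant* if it tends to infinity at the boundary and $|D^3f|\le\kappa(D^2f)^{3/2}$. Self-concordance is the case $\kappa=2$.

### 4.1 A self-concordant chain

Call a function of $y=(y_0,\dots,y_J)$ a *chain* if, whenever $y_k=\dots=y_J=0$, its partial derivatives with respect to $y_{k+1},\dots,y_J$ vanish. This is the zero-chain property of [3], which goes back to [9,11]. A gradient of a chain reveals at most one new coordinate.

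We need a self-concordant chain whose domain is given by the inequalities

$$s_j:=J+j+y_j-y_0>0,\qquad j=0,\dots,J.$$

The function $-\sum_j\log s_j$ does not qualify, since one gradient involves all coordinates. Instead we put $v_j=y_{j-1}-y_j$ and define

$$\Psi(y)=\sum_{j=1}^J v_j^2\left(\frac1{s_j}+\frac1{s_{j-1}+1}\right).$$

**Lemma 4** *The function $\Psi$ is a nonnegative convex chain and tends to infinity at the boundary of its domain. With $a_j=(\delta_j-\delta_0)/s_j$,*

$$\|a\|_\infty^2\le\tfrac12D^2\Psi,\qquad|D^3\Psi|\le3\|a\|_\infty D^2\Psi .$$

*In particular, $\Psi$ is $3$-concordant for every $J$.*

*Proof* See section "The chain" of Appendix 4.

The Hessian of $\Psi$ at the origin is too large to be hidden from a Hessian call. We therefore give $\Psi$ a small weight near the origin and restore its weight before any $s_j$ becomes small. This uses the functions

$$h(y)=\max_{\|g\|<1}\{g^Ty+\log(1-\|g\|^2)\},\qquad \eta(s)=\max_{0<w<1}\{ws+\log w+\log(1-w)\},$$

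which are self-concordant versions of $\|y\|$ and $\max\{s,0\}$. Put $\Delta=J^{2/3}$, $r=J^{5/6}$, $R=J^{3/2}$ and $q=\lceil3\log_2J\rceil+4$. Define

$$\Omega(y)=\Delta\,h(y/R),\qquad \Theta(y)=\Delta\sum_{j=0}^J\max\{-8y_j/J,\,0\}^q,$$

$$Z=\Psi+\Theta+\Omega+8\Delta y_0/J-\Delta,$$

$$G=\eta(Z)+\Omega+\|v\|^2/r^2-\log(1+8y_0/J).$$

The domain of $G$ is given by $y_0>-J/8$ and $s_j>0$ for all $j$.

**Lemma 5** *The function $G$ is an $\mathcal O(q)$-concordant chain. Moreover, $\|\nabla G(0)\|\le8/J$ and $\nabla^2G(0)\preceq\mathcal O(r^{-2})I$. For $\tau\ge0$ we have $G(\tau,\dots,\tau)-G(0)\le12\Delta\tau/J$.*

*Proof* See section "Reducing the weight" of Appendix 4.

### 4.2 The gate

We now add a scalar $p$ that measures progress along the path.

**Lemma 6** *There are constants $C,c_0,\lambda>0$ such that for every $J\ge2$ there is a self-concordant function $\Gamma(p,z)$, $z=(z_0,\dots,z_J)$, with positive definite Hessian and the following properties.*

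1. *For $p<-2$ and $\|z\|<c_0$, we have $\Gamma(p,z)=\gamma_0(p)+\lambda\|z\|^2$, where $\gamma_0\ge-C$ and $|\gamma_0'|\le C$.*
2. *For each $p$, the function $\Gamma(p,\cdot)$ is a chain.*
3. *If $(p,z)$ is in the domain and $z_J=0$, then $p<1$.*
4. *For each $p$, we have $\inf_z\Gamma(p,z)\le C(1+|p|)J^{2/3}\log^2J$.*

*Proof* See section "Hiding the chain" of Appendix 4.

The cube root comes from property 4. A chain of length $J$ uses only about $J^{2/3}$ units of barrier value, which correspond to $J^{1/3}$ short steps.

For a matrix $U\in\mathbb R^{d\times(J+1)}$ with orthonormal columns, and $u\in\mathbb R^d$, put

$$\Gamma_U(p,u)=\Gamma(p,U^Tu)+\lambda\|u-UU^Tu\|^2 .$$

By property 1,

$$\Gamma_U=\gamma_0(p)+\lambda\|u\|^2\quad\text{near every point with }p<-2\text{ and }U^Tu=0.\tag{3}$$

The right-hand side does not depend on $U$.

### 4.3 The hard problem

We arrange the gates in $L$ stages of $K$ gates each. Gate $(\ell,j)$ has its own variable $u_{\ell j}\in\mathbb R^d$ and its own matrix $U_{\ell j}$. With $\bar p_j=-3K-3j$, stage $\ell$ is the function

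$$f_\ell(\vartheta,u_\ell)=\sum_{j=1}^K\Big[\Gamma_{U_{\ell j}}(\vartheta+\bar p_j,\,u_{\ell j})-\gamma_0(\bar p_j)-\gamma_0'(\bar p_j)\,\vartheta\Big].$$

It is self-concordant, and its value and gradient vanish at the origin. Hence $f_\ell\ge0$.

The function $f_*(\vartheta)=\inf_{u_\ell}f_\ell(\vartheta,u_\ell)$ depends neither on $\ell$ nor on the matrices. By Lemma 6, there is a constant $C_1\ge3$ such that

$$0\le f_*\le C_1K^2J^{2/3}\log^2J\quad\text{on }[0,16K].\tag{4}$$

Let $V$ be any number at least as large as the right-hand side of (4). In particular $V\ge1$.

The objective is a single variable $\rho>0$. Put $\xi_\ell=1+16^\ell\rho$ and

$$\sigma(\rho,u)=\sqrt\rho+\frac1V\sum_{\ell=1}^L4^{-\ell}\left[f_*(8K)-\xi_\ell\, f_\ell\Big(\frac{8K}{\xi_\ell},\frac{u_\ell}{\xi_\ell}\Big)\right],$$

$$\Phi(\rho,u)=-50V\,(\log\sigma+\log\rho).$$

Let $\mathcal D$ be the set where $\rho>0$, all the $f_\ell$ are defined, and $\sigma>0$. The progress variable of gate $(\ell,j)$ is

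$$p_{\ell j}(\rho)=8K/\xi_\ell-3K-3j .$$

The gates are ordered lexicographically. Since all stages sit inside one logarithm, the barrier parameter does not grow with $L$.

**Lemma 7** *For every choice of the matrices $U_{\ell j}$, the following hold.*

1. *$\Phi$ is a self-concordant barrier for $\mathcal D$ with parameter $100V$. The infimum of $\rho$ on $\mathcal D$ is $0$, and $\mathcal D\cap\{\rho\le1\}$ is bounded.*
2. *The point $(1,0)$ lies in $\mathcal D$, and $\nabla\Phi(1,0)=(-t,0)$ for a number $t\ge50V$ that does not depend on the matrices.*
3. *If $\rho>0$ and $p_{\ell j}(\rho)<1$, then $\rho>16^{-\ell}/7$ and every later gate has $p<-2$.*

*Proof* See section "The barrier" of Appendix 5.

Theorem 2 follows by choosing the columns of the matrices while the algorithm runs, in the manner of Nemirovski and Yudin [9]. This is done in section "The adversary" of Appendix 5.

## 5 The trade-off

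**Corollary 1** *Let $\nu$, $J$ and $\epsilon$ be as in Theorem 2. Let $W$ be the smallest worst-case value of $N_H+N_g/J$ achievable by a deterministic algorithm, over problems of all dimensions with barrier parameter $\nu$. Then*

$$\Omega\Big(\frac1{\log J}\Big)\ \le\ \frac{W}{\sqrt\nu\,J^{-1/3}\log(1/\epsilon)}\ \le\ \mathcal O\big(\log^{2/3}J\big).$$

*Proof* The lower bound is Theorem 2. For the upper bound, use Theorem 1 with $T=\min\{\sqrt\nu,(J/\log^2J)^{1/3}\}\ge1$. Each iteration then makes $\mathcal O(J)$ gradient calls. ∎

**Corollary 2** *Let $0<\epsilon\le10^{-3}$ and let $\nu$ be sufficiently large. The following hold for deterministic algorithms, in the worst case over all dimensions.*

1. *The optimal total number of calls is $\Theta(\sqrt\nu\log(1/\epsilon))$.*
2. *With $\mathcal O(\log(1/\epsilon))$ Hessian calls, $\mathcal O(\nu^{3/2}\log^2\nu\,\log(1/\epsilon))$ gradient calls suffice and $\Omega(\nu^{3/2}\log^{-3}\nu\,\log(1/\epsilon))$ are necessary.*

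*Proof* For the first claim take $J=2$. The upper bound in the second claim is Theorem 1 with $T=\sqrt\nu$.

For the lower bound, suppose that $N_H\le C_0\log(1/\epsilon)$ on all problems. Take $J=\lfloor c'\nu^{3/2}/\log^3\nu\rfloor$, where $c'$ depends on $C_0$ and is so small that Theorem 2 applies with right-hand side at least $2C_0\log(1/\epsilon)$. Then $N_g\ge C_0J\log(1/\epsilon)$. ∎

Theorem 1 also lowers the arithmetic cost for unstructured problems. Suppose that a Hessian and its factorization cost $\mathcal O(n^3)$, while a barrier value, a gradient and a back-substitution cost $\mathcal O(n^2)$. The choice $T=\min\{\sqrt\nu,n^{1/3}\}$ gives

$$\mathcal O\big((n^3+n^{8/3}\sqrt\nu)\log^2n\,\log(1/\epsilon)\big)$$

operations. The short-step method needs $\mathcal O(n^3\sqrt\nu\log(1/\epsilon))$.

## 6 Conclusions

We have determined, up to logarithmic factors, how far gradients can replace Hessians when a deterministic algorithm sees a cone only through its barrier. With $J$ gradient steps for each factorization, and $J$ up to roughly $\nu^{3/2}$, the worst-case number of factorizations can be divided by about $J^{1/3}$. No quasi-Newton or Krylov scheme in this model achieves a larger power of $J$.

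The results have the following limits.

- Theorem 1 assumes a well-centered feasible start. We have not extended it to the homogeneous model of [14].
- Theorem 2 does not cover randomized algorithms.
- The hard cones are constructed for the purpose. They give no lower bound for the exponential cone, the power cone or the symmetric cones.
- The constants have not been optimized, and we report no computations.

## Appendix 1: Properties of self-concordant functions

The following facts are standard; see [11, Ch. 5] and [12]. Let $f$ be self-concordant with positive definite Hessian, and put

$$\mathcal B(y;x)=f(y)-f(x)-\nabla f(x)^T(y-x),\qquad r=\|y-x\|_x .$$

For all $x,y$ in the domain, $\mathcal B(y;x)\ge r-\log(1+r)$. Since $r-\log(1+r)\ge r/2-1/5$,

$$\|y-x\|_x\le2\mathcal B(y;x)+2/5.\tag{5}$$

If $x$ is in the domain and $r\le1/2$, then $y$ is in the domain, and

$$\nabla^2f(y)\preceq4\nabla^2f(x),\qquad \mathcal B(y;x)\le-r-\log(1-r)\le\min\{r^2,1/5\}.\tag{6}$$

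If $\|\nabla f(x)\|_x^*\le1/2$, then $f(x)-\min f\le1/5$. Self-concordance is preserved by sums, affine substitutions and conjugation. A $\kappa$-concordant function becomes self-concordant when multiplied by $\kappa^2/4$.

A barrier with parameter $\nu$ satisfies $(DF)^2\le\nu D^2F$, and its central path satisfies $c^Tx(t)-c^*\le\nu/t$.

If $\Phi$ is a self-concordant barrier with parameter $\nu'$ for a convex set containing no line, then

$$F(\tau,x)=400\,\big(\Phi(x/\tau)-2\nu'\log\tau\big)\tag{7}$$

is a logarithmically homogeneous self-concordant barrier with parameter $800\nu'$ for the closed conic hull of that set [12, Prop. 5.1.4].

The functions $h$ and $\eta$ are conjugates of standard barriers and are therefore self-concordant. Direct calculation gives

$$h(y)=\sqrt{1+\|y\|^2}-1-\log\frac{1+\sqrt{1+\|y\|^2}}2,$$

$$0\le h(y)\le\|y\|,\qquad\nabla^2h(y)\succeq\frac{I}{2(1+\|y\|^2)}.\tag{8}$$

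Near the origin, $h(y)=\|y\|^2/4+\mathcal O(\|y\|^4)$.

The derivative $w=\eta'(s)\in(0,1)$ solves $s=(1-w)^{-1}-w^{-1}$. Consequently,

$$\eta''(s)\le w^2,\qquad w\ge\tfrac12\ \text{ if }s\ge0,\qquad w\le1/|s|\ \text{ if }s<0.\tag{9}$$

## Appendix 2: The neighborhood

### Changing the path parameter

Let $\phi(t)=\min f_t$. Then $\phi'(t)=c^Tx(t)$, and

$$-\phi''(t)=\big(\|c\|^*_{x(t)}\big)^2=t^{-2}\big(\|\nabla F(x(t))\|^*_{x(t)}\big)^2\le\nu/t^2.$$

Thus $-\phi''\le4\nu/t^2$ on $[(1-\theta)t,(1+\theta)t]$. Since $f_t$ is affine in $t$, for $|s|\le\theta t$ we get

$$e_{t+s}+e_{t-s}=2e_t+2\phi(t)-\phi(t+s)-\phi(t-s)\le2e_t+\Delta .$$

Both terms on the left are nonnegative, which proves the first claim of Lemma 1.

If $e_t(x)\le\Delta$, then

$$\phi(t)-\theta t\,c^Tx(t)-\Delta/2\ \le\ \phi((1-\theta)t)\ \le\ f_{(1-\theta)t}(x)\ \le\ \phi(t)+\Delta-\theta t\,c^Tx .$$

Hence $c^Tx-c^Tx(t)\le6\nu\theta/t\le3\nu/t$. Adding $c^Tx(t)-c^*\le\nu/t$ completes the proof of Lemma 1.

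### Staying in the neighborhood

Assume (1). Then $e_{t_0}(x^0)\le1/5\le\Delta$. For $y\in Q$ and $r=\|y-x^0\|_{x^0}$, inequality (5) gives $r\le2(e_{t_0}(y)+r/6)+2/5$. Therefore $r\le3e_{t_0}(y)+3/5$, and $x^0\in\mathcal W(t_0)$.

Now let $z\in\mathcal W(t)$ and write $e=e_{t'}$. Since $|t-t'|\le\theta t'$, Lemma 1 gives

$$\|y-z\|_z\le6\,(e(y)+\Delta)\qquad(y\in Q).\tag{10}$$

By convexity, (2) and (10),

$$e(x)\le\tfrac1{30}\|x-x(t')\|_z\le\tfrac15\,(e(x)+2\Delta).$$

So $e(x)\le\Delta/2$, and (10) gives $\|x-z\|_z\le9\Delta$. For every $y\in Q$ it follows that

$$\mathcal B(y;x)\le e(y)+\tfrac1{30}\big(6(e(y)+\Delta)+9\Delta\big)=\tfrac65e(y)+\tfrac12\Delta .$$

By (5) and $\Delta\ge1$, we obtain $\|y-x\|_x\le3(e(y)+\Delta)$. This proves Lemma 2.

## Appendix 3: Correction phase

Choose coordinates so that $z=0$ and $H=I$, and normalize $f(0)=0$. Let

$$\mathcal S=\{y:d(y)\le B\},\qquad \ell_y(u)=\nabla f(y)^Tu-d(y).$$

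Thus $\ell_y$ is the tangent of $f$ at $y$.

### Smoothness on $\mathcal S$

We first show that for $y\in\mathcal S$ and all $u$,

$$\|u\|_y\le24B\|u\|,\qquad\|\nabla f(y)-\nabla f(0)\|\le3B.\tag{11}$$

Let $\|u\|=1/2$ and $\beta=f-\ell_y$. The function $\beta$ is convex and nonnegative, with $\beta(0)\le B$. By (6) at the origin,

$$0\le\beta(\pm u)\le B\pm(\nabla f(0)-\nabla f(y))^Tu+1/5 .$$

This gives the second bound in (11). Adding the two inequalities also gives $\beta(u)\le3B$.

By (5), $\|y\|_y\le3B$. With $s=1/(6B)$, inequality (6) at $y$ therefore gives $\beta((1+s)y)\le1/5$. By convexity,

$$\beta\Big(y+\frac{s}{1+s}u\Big)\le\frac{\beta((1+s)y)+s\beta(u)}{1+s}\le\frac7{10}.$$

Now (5) yields $\|u\|_y\le\frac95(6B+1)\le12B$, and (11) follows.

Next let $y,y'\in\mathcal S$ and put $k=\nabla f(y')-\nabla f(y)$. By (11), $\|k\|\le6B$ and $\|k/\Lambda\|_y\le1/2$. Hence (6) and (11) give

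$$\ell_{y'}(y+k/\Lambda)\le f(y+k/\Lambda)\le\ell_y(y+k/\Lambda)+\|k\|^2/(2\Lambda).$$

After rearranging,

$$\ell_y(y)-\ell_{y'}(y)\ge\|k\|^2/(2\Lambda).\tag{12}$$

### A smooth extension

Define $\tilde f=\sup_{y'\in\mathcal S}\ell_{y'}$. This function is convex and finite everywhere, and it equals $f$ on $\mathcal S$.

Let $w$ and $y=sw$ be as in step 2 of Algorithm 1, with $s=1$ when $y=w$. Fix $y'\in\mathcal S$ and put $\psi=\ell_y-\ell_{y'}$. If $s<1$, then $\psi(0)=d(y')-d(y)\le\delta s$. Since $\psi(y)=s\psi(w)+(1-s)\psi(0)$ and $\psi(y)\ge0$, we have $\psi(w)\ge\psi(y)-\delta$ in all cases. By (12),

$$-\psi(u)\le\delta-\frac{\|k\|^2}{2\Lambda}+k^T(u-w)\le\delta+\frac\Lambda2\|u-w\|^2.$$

Put $\varphi=\tilde f+\frac\gamma2\|\cdot\|^2$ and $m=\ell_y(w)+\frac\gamma2\|w\|^2$, and let $g$ be as in step 3. Taking the supremum over $y'$, we obtain for all $u$

$$\frac\gamma2\|u-w\|^2\ \le\ \varphi(u)-m-g^T(u-w)\ \le\ \frac{\Lambda+\gamma}2\|u-w\|^2+\delta.\tag{13}$$

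This is an inexact oracle of the type studied in [5].

### Convergence

Let $\hat x$ minimize $f+\frac\gamma2\|\cdot\|^2$. Then $\nabla f(\hat x)=-\gamma\hat x$ and $\frac\gamma2\|\hat x\|^2\le B$, so

$$\|\nabla f(\hat x)\|\le\sqrt{2\gamma B}=1/60 .$$

Also $d(\hat x)\le-f(\hat x)\le B$. Thus $\hat x\in\mathcal S$, and $\tilde f\ge\ell_{\hat x}$ implies $\varphi(u)\ge\varphi(\hat x)+\frac\gamma2\|u-\hat x\|^2$ for all $u$.

Consider

$$E=\varphi(x)-\varphi(\hat x)+\frac\gamma2\|v-\hat x\|^2,$$

which is initially at most $B$. Let $x^+,v^+$ be the next iterates. The upper bound in (13) gives

$$\varphi(x^+)\le m-\frac{\|g\|^2}{2(\Lambda+\gamma)}+\delta .$$

The lower bound in (13), applied at $x$ and at $\hat x$, gives

$$m\le(1-\alpha)\big[\varphi(x)-g^T(x-w)\big]+\alpha\Big[\varphi(\hat x)-g^T(\hat x-w)-\frac\gamma2\|\hat x-w\|^2\Big].$$

Expanding the square and using $\alpha^2/\gamma=1/(\Lambda+\gamma)$ gives

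$$\begin{aligned}\frac\gamma2\|v^+-\hat x\|^2\le{}&(1-\alpha)\frac\gamma2\|v-\hat x\|^2+\alpha\frac\gamma2\|w-\hat x\|^2\\&-\alpha g^T\big((1-\alpha)v+\alpha w-\hat x\big)+\frac{\|g\|^2}{2(\Lambda+\gamma)}.\end{aligned}$$

We add these three inequalities. The terms linear in $g$ cancel because $(x-w)+\alpha(v-w)=0$, and we are left with

$$E^+\le(1-\alpha)E+\delta .$$

Thus $E\le2B$ throughout, and $E\le\gamma\varrho^2/2$ on termination.

The output therefore satisfies $\|x-\hat x\|\le\varrho$. By (6) and (11), the segment from $\hat x$ to $x$ lies in the domain, and $\nabla^2f\preceq2\Lambda I$ on it. Hence $\|\nabla f(x)\|\le1/60+2\Lambda\varrho=1/30$.

### Cost of the bisection

The bound $E\le2B$ implies $\|w\|=\mathcal O(B)$. The function $s\mapsto d(sw)$ has derivative $s\|w\|_{sw}^2\ge0$. By (6), it is at most $1/2$ when $\|sw\|\le1/2$. We also saw that $(1+1/(6B))y$ lies in the domain whenever $y\in\mathcal S$.

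If $d(w)>B$, there is consequently a number $s^*\in[1/(2\|w\|),1)$ with $d(s^*w)=B$. By (11), the derivative is at most $\Lambda\|w\|^2$ on $[0,s^*]$. As $1/\delta$ is polynomially bounded in $B$, the lower endpoint of the bisection passes the test in step 2 after $\mathcal O(\log B)$ calls. Finally, $\alpha^{-1}=\mathcal O(B^{3/2})$. This proves Lemma 3.

## Appendix 4: Construction of the gate

### The chain

Put $b_j=s_{j-1}+1$, so that $v_j=b_j-s_j$. The $j$th term of $\Psi$ equals

$$\frac{b_j^2}{s_j}+\frac{s_j^2}{b_j}-b_j-s_j\ \ge0.\tag{14}$$

It is convex. Since $b_j>1$, it tends to infinity as $s_j\to0$. Its gradient vanishes when $v_j=0$. For $j\ge1$, the coordinate $y_j$ occurs only in terms $j$ and $j+1$. Hence $\Psi$ is a chain.

Along $\delta$, the relative rate of change of $s_j$ is $a_j$, and that of $b_j$ is $\tilde a_j=(1-1/b_j)a_{j-1}$. With $\zeta_j=a_j-\tilde a_j$, differentiation gives

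$$D^2\Psi=2\sum_j\Big(\frac{b_j^2}{s_j}+\frac{s_j^2}{b_j}\Big)\zeta_j^2,\qquad D^3\Psi=-6\sum_j\Big(\frac{b_j^2}{s_j}a_j+\frac{s_j^2}{b_j}\tilde a_j\Big)\zeta_j^2 .$$

This proves $|D^3\Psi|\le3\|a\|_\infty D^2\Psi$. By (14), we also have $D^2\Psi\ge2\sum_jb_j\zeta_j^2$.

The identity

$$a_j=\Big(1-\frac1{b_j}\Big)a_{j-1}+\frac1{b_j}\,(b_j\zeta_j)$$

expresses $a_j$ as a convex combination. Therefore $a_j^2\le a_{j-1}^2+b_j\zeta_j^2$. Since $a_0=0$, summation gives $\|a\|_\infty^2\le\frac12D^2\Psi$. This proves Lemma 4.

### Reducing the weight

Every ingredient of $G$ is a convex chain, and $\eta$ is convex and increasing. Hence $G$ is a convex chain. It tends to infinity at the boundary, because $Z\ge\Psi-2\Delta$ on its domain.

Let $w=\eta'(Z)$ and $S^2=D^2G$. Write $v(\delta)$ for the vector with entries $\delta_{j-1}-\delta_j$. Then

$$S^2=\eta''(Z)(DZ)^2+wD^2Z+D^2\Omega+\frac{2\|v(\delta)\|^2}{r^2}+\frac{\delta_0^2}{(y_0+J/8)^2}.\tag{15}$$

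Let $\mu$ be the maximum of $8|\delta_j|/J$ over the indices with $y_j<0$, and let $\mu=0$ if there are none. We claim that

$$\|a\|_\infty=\mathcal O(S),\qquad\mu=\mathcal O(S).\tag{16}$$

*Case $Z\ge0$.* Here $w\ge1/2$, so Lemma 4 gives $\|a\|_\infty\le S$. If $y_j<0$, then $s_j>0$ implies $y_0<2J$, and $y_0>-J/8$ implies $s_j<3J$. By (15), $|\delta_0|\le3JS$. Also $|\delta_j-\delta_0|=s_j|a_j|\le3JS$. This gives (16).

*Case $Z<0$.* Here $y_0<J/8$ and $\Theta+\Omega<2\Delta$. The bound on $\Theta$ gives $y_j>-J/4$, so $s_j\ge J/2$ for all $j$. The bound on $\Omega$ gives $\|y\|=\mathcal O(R)$. From (8) and (15),

$$|\delta_0|\le JS,\qquad\|v(\delta)\|\le rS,\qquad\|\delta\|=\mathcal O(RS/\sqrt\Delta).$$

Summing the differences $\delta_j^2-\delta_{j-1}^2$ and using $rR/\sqrt\Delta=J^2$, we get

$$\|\delta\|_\infty^2\le\delta_0^2+2\|\delta\|\,\|v(\delta)\|=\mathcal O(J^2S^2).$$

This again gives (16).

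We now bound the terms of

$$D^3\eta(Z)=\eta'''(Z)(DZ)^3+3\eta''(Z)\,DZ\,D^2Z+w\,(D^3\Psi+D^3\Theta+D^3\Omega).$$

The first two are $\mathcal O(S^3)$ by the self-concordance of $\eta$, the bound $\eta''\le w^2$, and (15). The term $wD^3\Omega$ is $\mathcal O(S^3)$ because $\Omega$ is self-concordant and $D^2\Omega\le S^2$. By Lemma 4 and (16), $w|D^3\Psi|\le3\|a\|_\infty S^2=\mathcal O(S^3)$.

For $\Theta$, we separate the indices with $-8y_j/J\ge1/2$ from the others. This gives

$$|D^3\Theta|\le2q\mu\,D^2\Theta+\Delta(J+1)\,q^3\,2^{3-q}\mu^3 .$$

The coefficient of $\mu^3$ is $\mathcal O(1)$ because $2^q\ge J^3$. So $w|D^3\Theta|=\mathcal O(qS^3)$. The remaining terms of $G$ are self-concordant, and therefore $G$ is $\mathcal O(q)$-concordant.

At $y=0$ we have $Z=-\Delta$, so $w\le1/\Delta$ by (9). There,

$$DZ=\frac{8\Delta\delta_0}J,\qquad D^2\Psi\le\frac{16\|\delta\|^2}J,\qquad D^2\Theta=0,\qquad D^2\Omega=\frac{\Delta\|\delta\|^2}{2R^2}.$$

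Since $r^2=\Delta J$, $R=\Delta r$ and $r\le J$, equation (15) gives $S^2=\mathcal O(\|\delta\|^2/r^2)$. Also $DG=8(w\Delta-1)\delta_0/J$, which gives the bound on the gradient.

At $y=(\tau,\dots,\tau)$ with $\tau\ge0$, the quantities $\Psi$, $\Theta$ and $v$ vanish, and $\Omega\le2\Delta\tau/J$. Since $\eta$ is $1$-Lipschitz, $G(y)-G(0)\le12\Delta\tau/J$. This proves Lemma 5.

### Hiding the chain

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For $0<c_0\le1/2$ put

$$\hat h(z)=h(z)-\chi(\|z\|/c_0)\,\big(h(z)-\|z\|^2/4\big).$$

The second factor in the correction is a smooth function of $\|z\|^2$, of order $\|z\|^4$. The $k$th derivative of the correction is therefore $\mathcal O(c_0^{4-k})$ for $k\le3$, in every dimension. We fix $c_0$ so small that $\hat h$ is $\mathcal O(1)$-concordant, $\hat h(z)\le1+\|z\|$, and $\nabla^2\hat h\succeq I/8$ on the unit ball. For $\|z\|\le c_0$ we have $\hat h(z)=\|z\|^2/4$.

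By Lemma 5, there are constants $C_2\ge1\ge c_2>0$ such that, with $r_1=c_2r/q$, the function

$$G_1(z)=C_2q^2\,\big(G(r_1z)-G(0)\big)$$

is self-concordant and has $\nabla^2G_1(0)\preceq I/4$. Its gradient at the origin is $\mathcal O(qr/J)=\mathcal O(1)$. By (6), $G_1$ is defined on the closed unit ball, and its derivatives of orders $0$ to $3$ are $\mathcal O(1)$ there.

Let $\beta=r_1/(2J)\le1/2$ and define

$$\Gamma_0(p,z)=G_1(z)-\log(\beta z_0-p),$$

$$P(p,z)=\chi(p+3)\,\chi(2\|z\|)\,\big[G_1(z)-\log(1-\beta z_0/p)\big].$$

We set $P=0$ outside the set $\{p\le-1,\ \|z\|\le1\}$, which lies in the domain of $\Gamma_0$. On this set, put $X^2=\delta_p^2/p^2+\|\delta_z\|^2$. Then

$$|P|=\mathcal O(1),\qquad|D^2P|=\mathcal O(X^2),\qquad|D^3P|=\mathcal O(X^3),$$

while $D^2\big(h(p)+\hat h(z)\big)\ge X^2/8$.

For a sufficiently large constant $M$, the function

$$\Gamma_1=\Gamma_0-P+M\big(h(p)+\hat h(z)\big)$$

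thus satisfies

$$D^2\Gamma_1\ge D^2\Gamma_0+\frac M2D^2\big(h(p)+\hat h(z)\big)$$

on its whole domain. The third derivative of each of its terms is then $\mathcal O((D^2\Gamma_1)^{3/2})$. Since $P$ is bounded, $\Gamma_1$ tends to infinity at the boundary. We let $\Gamma$ be a constant multiple of $\Gamma_1$ that is self-concordant, and we verify the four properties.

1. For $p<-2$ and $\|z\|<c_0$, we have $\Gamma_1=Mh(p)-\log(-p)+\frac M4\|z\|^2$. The part depending on $p$ is bounded below and has a bounded derivative.
2. As a function of $z$, $\Gamma_1$ is a differentiable function of $G_1(z)$, $z_0$ and $\|z\|^2$. Each of these is a chain.
3. Put $y=r_1z$. If $z_J=0$, then $s_J>0$ gives $y_0<2J$. Hence $p<\beta z_0=y_0/(2J)<1$.
4. Choose all entries of $y=r_1z$ equal to $2J(1+|p|)$. Then $\beta z_0-p\ge1$. Lemma 5 gives $G_1(z)=\mathcal O(q^2\Delta(1+|p|))$. Moreover, $\|z\|=\mathcal O(q\Delta(1+|p|))$, $h(p)\le|p|$ and $|P|=\mathcal O(1)$.

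This proves Lemma 6.

## Appendix 5: The lower bound

### The barrier

Let $\pi(\xi)=\xi f_*(8K/\xi)$. Since $f_*$ is convex and nonnegative with $f_*(0)=0$, the function $\pi$ is convex, nonnegative and nonincreasing. By (4), $\pi(1)\le V$ and $\pi(1/2)\le V/2$. Convexity then gives

$$0\le\pi(1)-\pi(\xi)\le V\min\{1,\xi-1\}\qquad(\xi\ge1).$$

It follows that for every $\rho>0$,

$$\sqrt\rho\ \le\ \sup_u\sigma(\rho,u)\ \le\ \sqrt\rho+\sum_{\ell}\min\{4^{-\ell},4^\ell\rho\}\ \le\ 4\sqrt\rho.\tag{17}$$

In particular, the infimum of $\rho$ on $\mathcal D$ is $0$. Each $f_\ell$ is closed and convex with a unique minimizer, so its level sets are bounded. Hence $\mathcal D\cap\{\rho\le1\}$ is bounded.

Write $\hat f_\ell=\xi_\ell f_\ell(8K/\xi_\ell,u_\ell/\xi_\ell)$. These perspective functions are convex, so $\sigma$ is concave and $\mathcal D$ is open and convex. They are bounded on bounded subsets of $\mathcal D$, because $\sigma>0$. A sequence approaching the boundary of $\mathcal D$ therefore has $\sigma\to0$ or $\rho\to0$. By (17), $\Phi\to\infty$ along it.

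Let $\Phi_0=\Phi/50$ and

$$S^2=D^2\Phi_0=V\Big(\frac{D\sigma}\sigma\Big)^2-V\frac{D^2\sigma}\sigma+V\Big(\frac{\delta_\rho}\rho\Big)^2 .$$

All three terms are nonnegative, so $(D\Phi_0)^2\le2VS^2$. Since $V\ge1$, both $|D\sigma/\sigma|$ and $|\delta_\rho/\rho|$ are at most $S$. In

$$D^3\Phi_0=-2V\Big(\frac{D\sigma}\sigma\Big)^3+3V\frac{D\sigma\,D^2\sigma}{\sigma^2}-2V\Big(\frac{\delta_\rho}\rho\Big)^3-V\frac{D^3\sigma}\sigma,$$

the first three terms together are thus at most $7S^3$ in absolute value.

For the last term, consider a perspective $\hat f(\xi,x)=\xi f(x/\xi)$ and put $\omega=(\delta_x-x\delta_\xi/\xi)/\xi$. Differentiation gives

$$D^2\hat f=\xi\,D^2f[\omega],\qquad D^3\hat f=\xi\,D^3f[\omega]-3\frac{\delta_\xi}{\xi}D^2\hat f .$$

Since $|\delta_{\xi_\ell}/\xi_\ell|\le|\delta_\rho/\rho|\le S$, we obtain

$$|D^3\hat f_\ell|\le2\xi_\ell^{-1/2}(D^2\hat f_\ell)^{3/2}+3S\,D^2\hat f_\ell .$$

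Likewise, $|D^3\sqrt\rho|\le3S\,|D^2\sqrt\rho|$.

The coefficient of $D^2\hat f_\ell$ in $S^2$ is $w_\ell=4^{-\ell}/\sigma$. By (17),

$$w_\ell\,\xi_\ell\ge\frac{4^{-\ell}+4^\ell\rho}{4\sqrt\rho}\ge\frac12 .$$

Therefore

$$V\frac{|D^3\sigma|}\sigma\le3S^3+2\sum_\ell(w_\ell\xi_\ell)^{-1/2}\big(w_\ell D^2\hat f_\ell\big)^{3/2}\le6S^3 .$$

So $\Phi_0$ is $13$-concordant. Hence $\Phi=50\Phi_0$ is a self-concordant barrier with parameter $100V$, which proves part 1 of Lemma 7.

For $\rho$ near $1$, every gate has $p<-2$. By (3), $u=0$ then maximizes $\sigma(\rho,\cdot)$, and

$$\sigma(\rho,0)=\sqrt\rho+\frac1V\sum_\ell4^{-\ell}\big(\pi(1)-\pi(\xi_\ell)\big).$$

This is positive, increasing in $\rho$ and independent of the matrices. Part 2 follows.

Finally, suppose that $p_{\ell j}<1$. Later gates of the same stage have $p\le p_{\ell j}-3<-2$. Moreover, $8K/\xi_\ell<6K+1\le7K$, so $16^\ell\rho>1/7$. For $\ell'>\ell$ this gives $\xi_{\ell'}>3$, and hence $p_{\ell'j'}<-3$ for all $j'$. This proves Lemma 7.

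### The adversary

Set

$$V=\frac{\nu}{80000},\qquad K=\Big\lfloor\frac{\sqrt{V/C_1}}{J^{1/3}\log J}\Big\rfloor,\qquad L=\Big\lfloor\log_{16}\frac1{28\epsilon}\Big\rfloor,$$

and $d=3KL(J+1)+1$. We have $L\ge1$, and $K\ge1$ if $c_*$ is small enough.

Let $\mathcal K$ be the closed conic hull of $\mathcal D$, and let $F$ be the barrier (7), whose parameter is $\nu$. The problem is to minimize $\rho$ over $\mathcal K$ subject to $\tau=1$. By Lemma 7, it satisfies the assumptions of Sect. 2 and has optimal value $0$.

The point $(\tau,\rho,u)=(1,1,0)$ lies on the central path, with $t_0\ge400\cdot50V=\nu/4$. Every $\epsilon$-solution therefore has

$$\rho\le4\epsilon\le16^{-L}/7.\tag{18}$$

The input does not depend on the matrices $U_{\ell j}$. A call to $F$ can be answered with at most one call of the same kind to $\Phi$, so it suffices to consider calls to $\Phi$.

Initially, no column of any matrix is fixed. A gate is *open* once all its $J+1$ columns are fixed. At each call we consider the first gate that is not open, and call it the current gate.

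- At a gradient call, we fix its next column.
- At a Hessian call, we fix all its remaining columns.

Each new column is a unit vector orthogonal to the earlier columns of that gate. It is also orthogonal to that gate's component of every point and direction submitted so far, including those of the present call. At most $KL(J+1)$ calls are treated in this way, so $d$ is large enough.

We claim that the answer to each call does not depend on the columns fixed later. This is clear if $\rho\le0$. Otherwise let $k$ be the index of the first column fixed at this call. However the matrices are completed, the current gate has $z_k=\dots=z_J=0$ at the query point, and all later gates have $z=0$. There are two cases.

*The current gate has $p\ge1$.* By property 3 of Lemma 6, the point lies outside $\mathcal D$.

*The current gate has $p<1$.* By Lemma 7, all later gates have $p<-2$. By (3), their values and derivatives at the query point do not depend on their matrices. The earlier gates are completely fixed, and at a Hessian call so is the current one.

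At a gradient call, the vector $z$ of the current gate is known. Hence so is its value, and so is whether the point lies in its domain. By the chain property, its gradient involves only columns $0,\dots,k$. The same holds along the line through the query point in the submitted direction. The Hessian–vector product is therefore determined as well. This proves the claim.

Suppose that the algorithm stops before all gates are open. We complete the matrices with columns that are also orthogonal to the output. On the resulting problem, the algorithm receives the same answers and returns the same point. The last gate has $z_J=0$ at this point. If the point lies in $\mathcal D$, then $p_{LK}<1$, and Lemma 7 gives $\rho>16^{-L}/7$. By (18), the output is not an $\epsilon$-solution.

All $KL$ gates must therefore be opened. Each one takes either a Hessian call or $J+1$ gradient calls, so

$$N_H+\frac{N_g}J\ \ge\ KL=\Omega\Big(\frac{\sqrt\nu\,\log(1/\epsilon)}{J^{1/3}\log J}\Big).$$

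The dimension is $2+KLd=\mathcal O(\nu J^{1/3}\log^2(1/\epsilon))$. This proves Theorem 2.
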